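# A Rate Dichotomy for the Computable Plug-In Estimator of Minimum Volume Sets of Smooth Positive Densities

Claude

*Autonomous unpublished manuscript*

The computable plug-in estimator of a minimum volume set cuts a kernel density estimate at an empirical quantile. It uses only the ordering of the estimated values, so it can be accurate even when the density estimate is not. We determine when this improves its convergence rate. We work in dimension $d\ge2$, with a compactly supported, radially nonincreasing kernel and a positive, twice continuously differentiable density that satisfies mild decay and regularity conditions. When all coverage levels are considered, there are two cases. If the density is a decreasing function of a Mahalanobis distance, a fixed bandwidth gives the rate $n^{-1/2}$ of Hotelling's $T^2$ region. For every other density the best rate is $n^{-2/(d+4)}$, even if an oracle chooses the bandwidth matrix, the linear dimension reduction, and the thresholds after seeing the data. With finite fourth moments, one data-driven rule attains both rates. Over a limited range of levels, with four derivatives and small scalar bandwidths, there are three cases, which we characterize. We also show that, suitably tuned, the estimator is minimax rate optimal in $C^2$ neighborhoods of a smooth spherical density whose radius is small but of larger order than $n^{-1/2}$.

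*Subject classifications:* minimum volume sets; novelty detection; plug-in estimator; convergence rate; elliptical symmetry.

## 1. Introduction

A novelty detector learns an acceptance region from records of normal operation and raises an alarm when a new observation falls outside it. When little is known about future faults, the natural target is the smallest region that holds a prescribed fraction $\alpha$ of normal events. This minimum volume (MV) set is an upper level set of their density $f$.

Hotelling's $T^2$ chart takes the region to be an ellipsoid. For Gaussian data its error is of order $n^{-1/2}$ in every fixed dimension. The plug-in approach assumes no shape and thresholds a kernel density estimate. Hyndman (1996) made this approach easy to compute by taking the threshold to be a sample quantile of the fitted values. Park et al. (2010) proved that the resulting estimator is consistent, and they observed that it nearly reproduces the $T^2$ region on Gaussian data. They left open its convergence rate and the effect of the principal component reduction that precedes it.

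Later work on rates follows two lines. The first lets the bandwidth $h$ tend to zero for a fixed density. Cadre et al. (2013) obtained the order $(nh^d)^{-1/2}$ for Hyndman's estimator when the bias is negligible. Samworth and Wand (2010) and Doss and Weng (2018) expanded the risk of the version whose threshold is found by integrating the density estimate. Balancing the terms of these expansions gives $n^{-2/(d+4)}$. The second line studies the worst case over a smoothness class (Rigollet and Vert 2009, Lei et al. 2013, Ohn 2026). Fixed bandwidths have also been used, with the level sets of the smoothed density as the target (Chen et al. 2017).

These results do not give the best rate available for a *given* density. For univariate density estimation, Devroye and Penrod (1984) showed that a nonnegative kernel cannot beat $n^{-2/5}$ in $L^1$ for any density. MV-sets are different. Smoothing bias is harmless to Hyndman's estimator as long as it preserves the ordering of the density values, so the bandwidth need not even tend to zero.

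This paper identifies the densities that benefit from this cancellation. Under Assumptions 1–3 below, and over all coverage levels, they are exactly the unimodal elliptical densities. For these the rate is parametric. For all others, no bandwidth matrix, linear projection, or threshold improves on $n^{-2/(d+4)}$ (Theorem 1). Over a limited range of levels, with $f\in C^4$ and small scalar bandwidths, one intermediate rate appears, and so does a large family of nonelliptical densities with the parametric rate (Theorem 2). Near a smooth spherical density, the gain fades at the minimax optimal pace (Theorem 3).

The geometric part of the proof builds on symmetry theory for elliptic equations (Gidas et al. 1979). Our chord inequality is an infinitesimal form of continuous Steiner symmetrization, which Brock (2000) applied to semilinear equations and Carrillo et al. (2019) and Gómez-Serrano et al. (2021) applied to convolution equations. The passage from local reflection symmetry to balls is also Brock's idea. The alternative in Theorem 2(iii) parallels the classification of heat flows with invariant level surfaces (Alessandrini 1990, Magnanini and Marini 2016). We prove the versions we need, including the degenerate ones produced by singular bandwidth matrices.

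Section 2 states the results, §3 gives examples, and §4 concludes. All proofs are in §5.

## 2. Convergence Rates of Plug-In Set Estimation

Let $X_1,\dots,X_n$ be independent draws from a distribution $P$ with density $f$ on $\mathbb R^d$, where $d\ge2$. We write $\lambda$ for Lebesgue measure, $A\triangle B$ for the symmetric difference, $D^2f$ for the Hessian, and $\Delta f$ for the Laplacian.

A number $t\in(0,\max f)$ is a *regular value* if $\nabla f\neq0$ on the contour $\{f=t\}$. A coverage level $\alpha$ is *regular* if $\alpha=P(f\ge t_\alpha)$ for a regular value $t_\alpha$. The MV-set at this level is $A_\alpha=\{f\ge t_\alpha\}$.

### 2.1. The Estimator and Its Error

For a kernel $K$ and a symmetric positive semidefinite matrix $M$, define
$$S_M(x)=\sum_{i=1}^nK\big(M(x-X_i)\big).$$
The computable plug-in estimator $\hat A_\alpha(M)$ is the set on which $S_M$ is at least the $\lceil n\alpha\rceil$th largest of $S_M(X_1),\dots,S_M(X_n)$.

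The choice $M=I/h$ gives a scalar bandwidth $h$. Applying a linear map $B$ first, such as whitening or projection onto principal components, corresponds to $M=(B^\top B)^{1/2}/h$.

For a compact set $J$ of regular levels, the error of the estimator is
$$L_J(M)=\int_J\lambda\big(\hat A_\alpha(M)\triangle A_\alpha\big)\,d\alpha .$$
For lower bounds we use a more forgiving error, in which each threshold is chosen in the best possible way:
$$e_\alpha(s)=\inf_{z}P\big(\{s\ge z\}\triangle A_\alpha\big),\qquad L^*_J(M)=\int_Je_\alpha(S_M)\,d\alpha .$$
Clearly $L_J^*(M)\le(\max f)\,L_J(M)$.

**Assumption 1.** *The kernel $K$ is a twice continuously differentiable probability density supported in the unit ball. It is a nonincreasing function of $\|x\|$, and $D^2K(0)$ is negative definite.*

**Assumption 2.** *The density $f$ is positive and has bounded continuous second derivatives. For some $\eta>0$, $\|\nabla f(x)\|=O(\|x\|^{-d-1-\eta})$ as $\|x\|\to\infty$.*

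**Assumption 3.** *Almost every point of $\mathbb R^d$ lies on the contour of a regular value, and each set $\{f>t\}$ has finitely many connected components.*

Assumption 2 implies $f(x)=O(\|x\|^{-d-\eta})$. The regular values and the regular levels then form open sets. For $t<t'$ in a compact interval of regular values,
$$\lambda(t<f<t')\asymp P(t<f<t')\asymp t'-t. \tag{1}$$
Given Assumption 2, Assumption 3 holds if the critical points of $f$ are isolated or if $f$ is real analytic. All finite mixtures of Gaussian or Student densities satisfy both assumptions.

### 2.2. Two Rates over All Coverage Levels

We call $f$ *elliptical with shape* $\Sigma$ if it is a strictly decreasing function of $(x-\mu)^\top\Sigma^{-1}(x-\mu)$, for some $\mu$ and some positive definite $\Sigma$. Unimodality is thus part of the definition.

The following rule chooses $M$ from the data. Let $\hat\Sigma$ be the sample covariance matrix and put $\hat u=S_{\hat\Sigma^{-1/2}}/n$. Let $\hat f$ be the kernel density estimate with bandwidth $n^{-1/(d+4)}$. The disagreement between their orderings is
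$$Q_n=\frac1{n^2}\sum_{i,j}\Big[\big(\hat f(X_i)-\hat f(X_j)\big)\big(\hat u(X_j)-\hat u(X_i)\big)\Big]_+ .$$
Set $\hat M=\hat\Sigma^{-1/2}$ if $Q_n\le n^{-1/(d+4)}$, and $\hat M=n^{1/(d+4)}I$ otherwise. Like the estimator itself, this rule needs $O(n^2)$ kernel evaluations.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $f$ is elliptical with shape $\Sigma$, then for every fixed $h>0$ and every compact set $J$ of regular levels,*
$$L_J(\Sigma^{-1/2}/h)=O_P(n^{-1/2}).$$

*(b) If $f$ is not elliptical, there are a compact set $J$ of regular levels and a constant $c>0$ such that, with probability one,*
$$\inf_M L^*_J(M)\ge c\,n^{-2/(d+4)}\quad\text{for all large }n.$$
*This order is attained: $L_J(n^{1/(d+4)}I)=O_P(n^{-2/(d+4)})$ for every compact set $J$ of regular levels.*

*(c) If $E\|X_1\|^4<\infty$, then $L_J(\hat M)$ satisfies the upper bound in (a) when $f$ is elliptical, and the upper bound in (b) otherwise.*

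The infimum in (b) is taken after the sample is drawn. It therefore covers every bandwidth selector and every choice of principal components, including those that use knowledge of $f$.

The lower bound rests on a geometric fact. Let $Z$ have density $K$. For a symmetric positive semidefinite matrix $T$, put
$$U_Tf(x)=Ef(x-TZ),\qquad D_Tf=\operatorname{tr}(T^2D^2f).$$
The first is the smoothed density. The second is proportional to the leading bias term. Call a continuous function *contour-constant* if it is constant on $\{f=t\}$ for almost every regular value $t$.

**Proposition 1.** *Let Assumptions 1–3 hold and let $T\ne0$. If $U_Tf$ or $D_Tf$ is contour-constant, then $T$ is nonsingular and $f$ is elliptical with shape $T^2$.*

**Remark 1.** The empirical threshold is essential in (a). Suppose that $f$ is spherical, that is, elliptical with shape $I$. A centered ball $B$ with mass $\alpha$ under the smoothed density satisfies $\alpha=E\,P(B-hZ)<P(B)$. A threshold found by integrating the density estimate therefore targets the wrong set when $h$ is fixed.

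**Remark 2.** The consistency theorem of Park et al. (2010) requires $nh^{d+4}\to0$. By Lemma 1(ii) below, such bandwidths give an error of larger order than $n^{-2/(d+4)}$, even for Gaussian data.

### 2.3. Three Rates over a Range of Levels

An application may need only a range of coverage levels, such as those above $0.9$. Let $\Theta$ be an open interval of regular values and let $\mathcal S=f^{-1}(\Theta)$. In this subsection, $J$ denotes a compact set of levels with $t_\alpha\in\Theta$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $f\in C^4$. Distinguish three cases.*

*(i) On $\mathcal S$, $\Delta f$ is not a function of $f$. Put $\rho_n=n^{-2/(d+4)}$.*

*(ii) On $\mathcal S$, $\Delta f$ is a function of $f$, but (iii) fails. Put $\rho_n=n^{-4/(d+8)}$.*

*(iii) Either $\Delta f=af+b$ on $\mathcal S$ for constants $a,b$, or the components of $\mathcal S$ are spherical shells on which $f$ is one and the same function of the distance to the center. Put $\rho_n=n^{-1/2}$.*

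*For every $J$, we have $L_J(I/h)=O_P(\rho_n)$ with $h=n^{-1/(d+4)}$ in case (i), with $h=n^{-1/(d+8)}$ in case (ii), and with any sufficiently small fixed $h$ in case (iii).*

*In cases (i) and (ii), there are $J$ and $h_0,c>0$ such that, with probability one,*
$$\inf_{0<h\le h_0}L_J^*(I/h)\ge c\rho_n\quad\text{for all large }n.$$

Thus, if the first two bias terms cancel over a range of levels, the whole bias cancels for small bandwidths.

### 2.4. Nearly Spherical Densities

Exact symmetry is an idealization, so we ask how much of the gain survives a perturbation. Let $f_0\in C^3$ be a spherical density satisfying Assumptions 2 and 3. Let $J$ be a compact interval of its regular levels, of positive length. Let $\mathcal F(\varepsilon)$ consist of the $C^2$ densities $f$ such that $f-f_0$ and its partial derivatives of order at most two are bounded by $\varepsilon$.

**Theorem 3.** *Under Assumption 1, there are $\varepsilon_0,h_0>0$ with the following property. Let $0<\varepsilon_n\le\varepsilon_0$, and put*
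$$h=\min\{h_0,(n\varepsilon_n^2)^{-1/(d+4)}\},\qquad \rho_n=n^{-1/2}+\varepsilon_n^{d/(d+4)}n^{-2/(d+4)}.$$
*Then $L_J(I/h)=O_P(\rho_n)$ uniformly over $\mathcal F(\varepsilon_n)$. If also $n\varepsilon_n^2\to\infty$, there is $c>0$ such that, for large $n$, all estimators $(\tilde A_\alpha)$ satisfy*
$$\sup_{f\in\mathcal F(\varepsilon_n)}\Pr\Big\{\int_J\lambda(\tilde A_\alpha\triangle A_\alpha)\,d\alpha\ge c\rho_n\Big\}\ge c .$$

Hjort and Glad (1995) obtain a related bias reduction in density estimation by first fitting a parametric model. Here the estimator fits neither the center nor the radial profile of $f_0$.

## 3. Examples

### 3.1. Gaussian and Student Densities

These fall under Theorem 1(a). A fixed bandwidth of the right shape gives the rate of the $T^2$ region.

### 3.2. Gaussian Mixtures

Every finite Gaussian mixture with two or more modes falls under Theorem 1(b). Suppose, for instance, that the first coordinate is bimodal and the others are independent standard normal variables. The departure from normality is one-dimensional, yet the best rate over all projections and bandwidth matrices is the full-dimensional $n^{-2/(d+4)}$.

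### 3.3. A Bounded Signal in Laplace Noise

Let $X=Y+W$, with $Y$ and $W$ independent. Let $Y$ have any smooth, compactly supported density $q$, and let $W$ have the multivariate Laplace law with characteristic function $(1+\|\omega\|^2)^{-1}$. Then $f-\Delta f=q$.

Outside the convex hull of the support of $q$, we have $\Delta f=f$. We also have $\nabla f\ne0$ there, because the Laplace density is strictly decreasing in the radius. Theorem 2(iii) thus gives the rate $n^{-1/2}$ on every compact range of sufficiently high coverage levels. No symmetry of $q$ is needed.

### 3.4. The Intermediate Rate

Let $\Omega$ be a smooth bounded convex domain other than a ball. Let $w$ solve $\Delta w=-e^{-w}$ in $\Omega$, with $w=0$ on $\partial\Omega$. Extend $1+w$ to a smooth positive function that is less than one outside $\bar\Omega$ and has Gaussian tails, and normalize it to a density.

By Hopf's boundary lemma, the values just above the boundary value are regular. Their contours are not spheres, and $\Delta f$ is a nonaffine function of $f$ there. This is case (ii) of Theorem 2.

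## 4. Conclusion

Under Assumptions 1–3, the computable plug-in estimator escapes the dimension-dependent rate over all coverage levels precisely when the MV-sets are concentric ellipsoids of a common shape. For any other density in this class, linear preprocessing and bandwidth selection cannot improve the exponent. Near a smooth spherical density, the rate is governed by the size of the departure from symmetry, and the appropriate bandwidth grows as that departure shrinks.

The results have limits. The lower bounds in Theorems 1 and 2 do not cover higher-order kernels, locally varying bandwidths, or the untruncated Gaussian kernel. Their constants and sets $J$ depend on $f$. The adaptation in Theorem 1(c) holds for each fixed $f$, and the bandwidth in Theorem 3 uses $\varepsilon_n$.

## 5. Appendix: Proofs

The letters $c,C$ denote positive constants that do not depend on $n$ or $M$ and may change from line to line. Put $K_h=h^{-d}K(\cdot/h)$ and $\hat f_h=S_{I/h}/(nh^d)$.

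Taylor's formula gives $\|K_h*f-f\|_\infty\le Ch^2$. Locally uniformly in $x$ and $T$, it also gives
$$U_{hT}f=f+c_2h^2D_Tf+o(h^2). \tag{2}$$
If $f\in C^4$, then by radial symmetry of $K$, locally uniformly,
$$K_h*f=f+c_2h^2\Delta f+c_4h^4\Delta^2f+o(h^4). \tag{3}$$
Here $c_2,c_4>0$ depend only on $K$.

Under Assumption 3, all contours are null sets, regular values are dense in $(0,\max f)$, and almost every level is regular.

### 5.1. Proof of Proposition 1

*Step 1: $T$ is nonsingular.* Suppose that $Te=0$ for a unit vector $e$. For a regular value $t$, let $x_t$ maximize $e^\top x$ over the compact set $\{f\ge t\}$. Then $f(x_t)=t$, and $f\le t$ on the hyperplane $x_t+e^\perp$. The range of $T$ lies in $e^\perp$, so $U_Tf(x_t)\le t$ and $D_Tf(x_t)\le0$.

By contour-constancy and continuity, either $U_Tf\le f$ everywhere or $D_Tf\le0$ everywhere. In the second case $z\mapsto f(x-Tz)$ is superharmonic, so again $U_Tf\le f$. Both functions integrate to one, so they are equal. The characteristic function of $TZ$ then equals one near the origin, which contradicts $T\neq0$.

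After a linear change of variables, which preserves the assumptions, we may take $T=I$.

*Step 2: a chord inequality.* Take an arbitrary direction as the first axis, and write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. A *chord* over $(y,t)$, with $t>0$, is a component $(a,b)$ of $\{s:f(s,y)>t\}$. Let $m$ be its midpoint and $\ell$ its half-length.

Let $\nu$ be the measure that sums over components and integrates with respect to $dy\,dt$. By the one-dimensional coarea formula, its total mass is $\frac12\int|\partial_1f|<\infty$, and $\nu$-almost every chord has a regular value of $t$. For bounded continuous $w$, define
$$\Lambda(w)=\int\arctan(m)\,[w(a,y)-w(b,y)]\,d\nu .$$
The two ends of a chord lie on one contour, so
$$\Lambda(w)=0\quad\text{whenever }w\text{ is contour-constant.} \tag{4}$$

Mark a second chord by primes. The layer-cake formula gives
$$K_h*f(s,y)=\int\!\!\int_{a'}^{b'}K_h(s-s',y-y')\,ds'\,d\nu' .$$
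Hence $\Lambda(K_h*f)=\iint\arctan(m)\,W_h\,d\nu\,d\nu'$, where $W_h$ is the bounded function
$$W_h=\int_{a'}^{b'}\big[K_h(a-s',y-y')-K_h(b-s',y-y')\big]ds' .$$
Put $\delta=m-m'$, $p=|\ell-\ell'|$, and $q=\ell+\ell'$. Evaluating $W_h$ with the odd primitive of $K_h(\cdot,y-y')$ gives
$$W_h=\int_{-\delta}^{\delta}\big[K_h(p+r,y-y')-K_h(q+r,y-y')\big]dr. \tag{5}$$
The integral of an even unimodal function over a window of fixed length does not increase as the window moves away from zero. Since $p\le q$, it follows that $\delta W_h\ge0$. Moreover, $W_h$ changes sign when the chords are exchanged. Therefore
$$\Lambda(K_h*f)=\frac12\iint(\arctan m-\arctan m')\,W_h\,d\nu\,d\nu', \tag{6}$$
and the integrand is nonnegative.

*Step 3: midpoints do not move.* Call a chord *transversal* if $\partial_1f\ne0$ at both ends. By the implicit function theorem, it belongs to a family of chords whose ends are $C^1$ functions of $\theta=(y,t)$. On this family, $\nu$ is Lebesgue measure $d\theta$.

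Suppose that $\nabla m(\theta_0)\ne0$ for such a chord. Let $0<h\le1$, and consider $\theta,\theta'$ near $\theta_0$ with $\|\theta-\theta'\|\le\epsilon h$. Then $p$, $|\delta|$, and $\|y-y'\|$ are at most $C\epsilon h$, while $q$ is bounded away from zero. The kernel has a strict maximum at the origin. For small fixed $\epsilon$, the bracket in (5) is therefore at least $ch^{-d}$, and the integrand in (6) is at least $ch^{-d}\delta^2$.

We also have $|\delta|\ge c\|\theta-\theta'\|$ when $\theta'-\theta$ lies in a fixed cone around $\nabla m(\theta_0)$. Integrating over these pairs only, we obtain
$$\Lambda(K_h*f)\ge ch^2,\qquad 0<h\le1. \tag{7}$$

If $K*f$ is contour-constant, (7) contradicts (4) at $h=1$. If $\Delta f$ is contour-constant, then (2), (4), and bounded convergence give
$$h^{-2}\Lambda(K_h*f)=\Lambda\big(h^{-2}(K_h*f-f)\big)\to c_2\Lambda(\Delta f)=0,$$
which also contradicts (7).

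Thus $\nabla m=0$ at every transversal chord, in every direction. Differentiate $f(a,y)=f(b,y)=t$ with respect to $t$ and $y$, and use $\nabla a=-\nabla b$. For a transversal chord with ends $x,x'$ and unit direction $e$, this yields
$$\nabla f(x')=(I-2ee^\top)\nabla f(x). \tag{8}$$

*Step 4: components are balls.* Let $t$ be regular, and let $\Omega$ be a component of $\{f>t\}$. It is bounded and has a $C^2$ boundary. Let $B$ be a largest open ball contained in $\Omega$. Its boundary touches $\partial\Omega$ in at least two points, for otherwise $B$ could be shifted and enlarged.

Let $x\ne x'$ be contact points. At both, $\nabla f$ points toward the center of $B$, so the segment between them is a transversal chord. The same is true of the segment from $x$ to any $w\in\partial\Omega$ close to $x'$. Define
$$\varphi(w)=\frac{\nabla f(x)^\top(w-x)}{\|w-x\|^2}.$$
By (8), $\nabla\varphi(w)=\|w-x\|^{-2}\nabla f(w)$ at these boundary points. This vector is normal to $\partial\Omega$, so $\varphi$ is constant on $\partial\Omega$ near $x'$.

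The level set of $\varphi$ through $x'$ is $\partial B\setminus\{x\}$. Hence $\partial\Omega$ and $\partial B$ coincide near $x'$. The contact set is thus open and closed in the connected sphere $\partial B$, and $\Omega=B$.

For any other $t\in(0,\max f)$, a component of $\{f>t\}$ is a bounded increasing union of components at regular values. It is therefore an open ball as well.

*Step 5: the balls are concentric.* Fix a maximizer $x_0$ of $f$, and let $B_t$ be the component of $\{f>t\}$ containing $x_0$. The set $C_t=\bigcap_{t'<t}\bar B_{t'}$ is a closed ball on which $f\ge t$. It contains every component of $\{f>t\}$ that meets it.

By Assumption 3, $C_t$ is, up to a null set, a finite disjoint union of open balls. Their closures cover $\partial C_t$, but a strictly smaller ball inside $C_t$ touches this sphere in at most one point. Hence $C_t=\bar B_t$.

As $t\uparrow\max f$, the balls $B_t$ shrink to $x_0$, because $\{f=\max f\}$ is null. As $t\downarrow0$, they increase to $\mathbb R^d$, because $f>0$. Any $x\neq x_0$ therefore lies in $C_\tau\setminus B_\tau=\partial B_\tau$, where $\tau=\sup\{t:x\in B_t\}$. So $f(x)=\tau$, and $\{f>t\}=B_t$ for every $t$.

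The radius of $B_t$ is now continuous and strictly decreasing in $t$. Since the balls are nested, their center is a 1-Lipschitz function of their radius. At a regular value every chord is transversal, and its midpoint is a coordinate of the center. By Step 3, the center is locally constant there. By Assumption 3, almost every radius corresponds to a regular value. The center is therefore constant. ∎

### 5.2. Sampling Error, Uniformly in the Bandwidth Matrix

Write the eigenvalues of $M$ as $1/h_j$, with $\infty\ge h_1\ge\dots\ge h_d>0$, and use its eigenvectors as coordinate axes. Put
$$v=\prod_j\min(h_j,1),\qquad s_M=\frac{S_M}{nv},\qquad u_M=Es_M,\qquad\sigma=(nv)^{-1/2}.$$
The function $K(M(x-\cdot))$ vanishes outside
$$R_x=\{x':|x'_j-x_j|\le h_j\text{ whenever }h_j<1\}.$$
By Assumption 2, the integrals of $f$ and $\|\nabla f\|$ over affine subspaces are uniformly bounded. Consequently,
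$$\int_{R_x}(f+\|\nabla f\|)\le Cv,\qquad u_M+\|\nabla u_M\|\le C. \tag{9}$$
Moreover, $K(M(x-x'))\ge c$ if $|x_j-x'_j|\le c\min(h_j,1)$ for all $j$. For a fixed ball $\mathcal B$ we therefore have
$$EK\big(M(x-X_1)\big)^k\asymp v\quad(x\in\mathcal B,\ k=1,2,4),\qquad\sup_{x}\lambda(R_x\cap\mathcal B)\le Cv. \tag{10}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold. Fix a ball $\mathcal B$, a compact set $J$ of regular levels, and $\delta>0$. With probability one, the following hold for all large $n$.*

*(i) For every $M$ with $nv\ge1$, $\int_{\mathcal B}|s_M-u_M|\le C\big(\sigma+\sqrt{(\log n)/n}\big)$.*

*(ii) For every $M$ with $v\le n^{-\delta}$ and every $\alpha\in J$, $e_\alpha(S_M)\ge c\min(\sigma,1)$.*

**Proof.** *Discretization.* Put $a=3/\eta$. Then $\Pr(\|X_1\|>n^a)\le Cn^{-3}$, so almost surely $\max_{i\le n}\|X_i\|\le n^a$ for large $n$.

Fix $\epsilon_0\in(0,1]$. A matrix with $nv\ge\epsilon_0$ has $\|M\|\le1/v\le n/\epsilon_0$. Moving it by $n^{-a-3}$ changes $v$ by a factor $1+O(n^{-a-3})$, and changes $s_M$ and $u_M$ on $\mathcal B$ by $O(1/n)$. It suffices to treat a net of this mesh, which has polynomially many points.

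*Part (i).* For fixed $M$, the integral has expectation at most $C\sigma$ by (10). Also by (10), replacing one observation changes it by at most $C/n$. The bounded differences inequality, a union bound over the net, and the Borel–Cantelli lemma give (i).

*Part (ii).* Choose balls with $B_0\subset A_\alpha\subset B_1$ for all $\alpha\in J$. We may take $\mathcal B$ to be $B_1$ with its radius increased by one.

First let $nv\le\epsilon_0$, with $\epsilon_0$ small. By (10), $S_M=0$ on at least half of $B_0$. A positive threshold rejects that half, and any other threshold accepts all of $\mathbb R^d$. Thus $e_\alpha(S_M)\ge c$.

Now fix $M$ with $nv\ge\epsilon_0$, together with $\alpha$ and a threshold $z$ for $s_M$. Temporarily replace the sample by a Poisson process of intensity $nf$. For $x\in\mathcal B$, the centered variable $\xi=s_M(x)-u_M(x)$ satisfies $E\xi^2\asymp\sigma^2$ and $E\xi^4\le C\sigma^4$, by (10). Hölder's inequality gives $E\xi_+=E\xi_-\ge c\sigma$. By the Paley–Zygmund inequality, there is $c_0>0$ with
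$$\Pr(\xi\ge2c_0\sigma)\ge c_0,\qquad\Pr(\xi\le-2c_0\sigma)\ge c_0 .$$
Define the deterministic set
$$G=\{x\in A_\alpha:u_M(x)\le z+c_0\sigma\}\cup\{x\in\mathcal B\setminus A_\alpha:u_M(x)\ge z-c_0\sigma\}.$$
At each point of $G$, with probability at least $c_0$, the score lies on the wrong side of $z$ by at least $c_0\sigma$.

Inscribe in $B_0$ a cube aligned with the axes. Every line through this cube parallel to the first axis meets $G$ in length at least $c\sigma$. Indeed, consider the part of the line inside $\mathcal B$.

- If $u_M=z$ somewhere on it, the claim follows from the Lipschitz bound (9).
- If $u_M>z$ throughout, the portion outside $B_1$ lies in $G$.
- If $u_M<z$ throughout, the portion inside the cube lies in $G$.

Across the cube, choose $k\asymp1/h_d$ slabs of width $h_d$, perpendicular to the last axis and at mutual distance at least $3h_d$. Since $h_d^d\le v$, we have $k\ge cn^{\delta/d}$. In each slab choose a subset of $G$ of the same volume $c\sigma h_d$. Let $Y_j\in[0,1]$ be the fraction of the $j$th subset that is misclassified with margin $c_0\sigma$.

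The $Y_j$ depend on disjoint parts of the Poisson process, so they are independent, and $EY_j\ge c_0$. By Hoeffding's inequality, a volume of at least $c\sigma$ is misclassified with this margin, except with probability $\exp(-cn^{\delta/d})$. Conditioning the process to have $n$ points increases this probability by a factor of at most $C\sqrt n$.

Take a union bound over the net of matrices and over nets of mesh $1/n$ for $\alpha\in J$ and $z\in[0,Cn]$. This range of $z$ suffices because $0\le s_M<Cn$. The discretization errors are $O(1/n)=o(\sigma)$. Since $f$ is bounded below on $\mathcal B$, the Borel–Cantelli lemma gives (ii). ∎

### 5.3. From Scores to Sets

The next lemma is deterministic. It shows what a small set error forces on the score.

**Lemma 2.** *Let Assumption 2 hold, and let $s_n$ be continuous functions.*

*(i) Let Assumption 3 hold too. Suppose that $s_n\to u$ locally in $L^1$, that $u$ is continuous, and that $e_\alpha(s_n)\to0$ for almost every $\alpha$. Then*
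$$f(x)>f(x')\ \Longrightarrow\ u(x)\ge u(x'). \tag{11}$$
*Any continuous $u$ satisfying (11) is contour-constant.*

*(ii) Let $\Theta$ be an open set of regular values. On $f^{-1}(\Theta)$, suppose that*
$$s_n=G_n(f)+\epsilon_nb+w_n,$$
*where $0<\epsilon_n\to0$, $b$ is continuous, the $G_n$ are locally Lipschitz uniformly in $n$, and $w_n/\epsilon_n\to0$ locally in $L^1$. If $e_\alpha(s_n)=o(\epsilon_n)$ for almost every $\alpha$ with $t_\alpha\in\Theta$, then $b$ is constant on $\{f=t\}$ for every $t\in\Theta$.*

**Proof.** (i) Suppose that $f(x)>f(x')$ and $u(x)<u(x')$. Choose $\alpha$ with $f(x')<t_\alpha<f(x)$ and $e_\alpha(s_n)\to0$. Take small balls $N\subset A_\alpha$ around $x$ and $N'\subset A_\alpha^c$ around $x'$. Outside sets of vanishing measure, $s_n$ is smaller on $N$ than on $N'$. Every upper level set then misses most of $N$ or contains most of $N'$, a contradiction.

For the last assertion, let $x,x'$ lie on one regular contour. Approaching $x$ from the side where $f$ is larger gives $u(x)\ge u(x')$. Symmetry gives equality.

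(ii) For compact $\Theta'\subset\Theta$, Fubini's theorem gives
$$\int_{\Theta'}\Big(\epsilon_n^{-2}\int_{|f-t|<\epsilon_n}|w_n|\Big)dt\to0 .$$
Along a subsequence, the expression in parentheses tends to zero for almost every $t\in\Theta$. Fix such a $t=t_\alpha$ for which also $e_\alpha(s_n)=o(\epsilon_n)$.

Suppose that $b(x_1)-b(x_2)=7\gamma>0$ at two points of this contour. Choose small balls $N_i$ around $x_i$ on which $|b-b(x_i)|\le\gamma$. Choose $\kappa\in(0,1)$ so that $|G_n(t')-G_n(t)|\le\gamma\epsilon_n$ whenever $|t'-t|\le\kappa\epsilon_n$. Put
$$V_1=N_1\cap\{t-\kappa\epsilon_n<f<t\},\qquad V_2=N_2\cap\{t<f<t+\kappa\epsilon_n\}.$$
Both sets have volume at least $c\epsilon_n$. Delete from them the points where $|w_n|>\gamma\epsilon_n$, which have volume $o(\epsilon_n)$. On what remains of $V_i$,
$$|s_n-G_n(t)-\epsilon_nb(x_i)|\le3\gamma\epsilon_n .$$
So $s_n$ is larger on $V_1\subset A_\alpha^c$ than on $V_2\subset A_\alpha$. This gives $e_\alpha(s_n)\ge c\epsilon_n$, a contradiction.

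The claim thus holds for almost every $t\in\Theta$. It extends to all $t\in\Theta$ by continuity along gradient curves. ∎

For upper bounds, let $J$ be a compact interval of regular levels. This loses nothing, since finitely many such intervals cover any compact set of regular levels. Choose an interval $[t_1,t_2]$ of regular values whose interior contains $\{t_\alpha:\alpha\in J\}$. Write $[w]$ for $w$ truncated to $[t_1,t_2]$.

**Lemma 3.** *Let $n^{-1/2}\le\rho_n\to0$. Suppose that a random score $s$ satisfies*
$$\big|[s]-[f]\big|\le\beta_n+|\xi_n|\quad\text{everywhere},$$
*where the scalar $\beta_n$, the norm $\|\xi_n\|_{L^2}$, and the average $n^{-1}\sum_i|\xi_n(X_i)|$ are all $O_P(\rho_n)$. Let $\hat A_\alpha$ be obtained by cutting $s$ at the $\lceil n\alpha\rceil$th largest $s(X_i)$. Then $\int_J\lambda(\hat A_\alpha\triangle A_\alpha)\,d\alpha=O_P(\rho_n)$.*

**Proof.** Let $z_\alpha$ be the $\lceil n\alpha\rceil$th largest $[s(X_i)]$. Sorting is a contraction in $\ell^1$. The empirical quantile function of the bounded variables $[f(X_i)]$ is within $O_P(n^{-1/2})$ of the population quantile function in $L^1$. Hence
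$$\int_{J'}|z_\alpha-t_\alpha|\,d\alpha=O_P(\rho_n)$$
on a neighborhood $J'$ of $J$. By monotonicity and (1), $\sup_J|z_\alpha-t_\alpha|\to0$ in probability. With probability tending to one, we thus have $\hat A_\alpha=\{[s]\ge z_\alpha\}$ for all $\alpha\in J$.

A point of $\hat A_\alpha\triangle A_\alpha$ then satisfies
$$\big|[f]-t_\alpha\big|\le2(|z_\alpha-t_\alpha|+\beta_n)\qquad\text{or}\qquad\big|[f]-t_\alpha\big|\le2|\xi_n| .$$
By (1), points of the first kind contribute $O_P(\rho_n)$ to the integrated error.

A point $x$ of the compact shell $\{t_1\le f\le t_2\}$ is of the second kind for a set of levels of measure at most $C|\xi_n(x)|$. These points contribute at most $C\|\xi_n\|_{L^2}$. Outside the shell, the second inequality requires $|\xi_n|\ge c$, which holds on a set of volume at most $C\|\xi_n\|_{L^2}^2$. ∎

We may apply Lemma 3 to any strictly increasing function of $S_M$, because this does not change $\hat A_\alpha(M)$.

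For deterministic $h\le1$ with $nh^d\ge1$, the function $\xi_n=\hat f_h-K_h*f$ satisfies
$$E\|\xi_n\|_{L^2}+E|\xi_n(X_1)|\le C(nh^d)^{-1/2}. \tag{12}$$
This is the usual variance bound, together with the fact that $X_1$ contributes $K(0)/(nh^d)$ to its own fitted value.

Finally, $K(M(x-\cdot))$ is a mixture of indicators of possibly degenerate ellipsoids, with total weight $K(0)$. These sets form a Vapnik–Chervonenkis class, so
$$\sup_{M,x}\,n^{-1}|S_M(x)-ES_M(x)|=O_P(n^{-1/2}). \tag{13}$$

### 5.4. Proof of Theorem 1

*Part (a).* After an affine change of variables, $f$ is radially decreasing about the origin and $M=I$. Then $u=K*f$ is radial. For $r>0$,
$$\partial_1u(r,0)=\int_{s>0}\big[K(r-s,y)-K(r+s,y)\big]\partial_1f(s,y)\,ds\,dy<0,$$
since the integrand is nonpositive and is negative almost everywhere near $(r,0)$.

Thus $u=G(f)$, with $G$ strictly increasing and bi-Lipschitz on $[t_1,t_2]$. Extend the inverse of $G$ on this interval to a strictly increasing Lipschitz function $\Gamma$ on $\mathbb R$. Then $[\Gamma(u)]=[f]$. By (13), Lemma 3 applies to $\Gamma(\hat f_1)$ with $\xi_n=0$ and $\beta_n=O_P(n^{-1/2})$.

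*Part (b), upper bound.* Put $r_n=n^{-2/(d+4)}$. Apply Lemma 3 to $\hat f_h$ with $h=n^{-1/(d+4)}$, using $\beta_n=Ch^2$ and (12).

*Part (b), lower bound.* Let compact sets $J_1\subset J_2\subset\cdots$ exhaust the regular levels. By the Hewitt–Savage zero-one law, each quantity
$$\liminf_{n}\,r_n^{-1}\inf_ML^*_{J_k}(M)$$
is almost surely constant. We assume that all these constants are zero and show that $f$ is elliptical.

Fix a sample sequence for which all of them vanish and the empirical distributions converge weakly. We may also assume that Lemma 1 holds for all $J_k$, all centered balls of integer radius, and all rational $\delta$. A diagonal argument gives a subsequence and matrices $M=M_n$ with
$$e_\alpha(S_M)=o(r_n)\quad\text{for almost every }\alpha. \tag{14}$$

We must have $\sigma=o(r_n)$. Otherwise $\sigma\ge cr_n$ along a further subsequence. Then $v\le Cn^{-d/(d+4)}$, and Lemma 1(ii) contradicts (14). It follows, using Lemma 1(i), that
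$$v\,n^{d/(d+4)}\to\infty,\qquad s_M-u_M=o(r_n)\ \text{ locally in }L^1. \tag{15}$$
Passing to subsequences as needed, assume that the eigenvectors of $M$ converge and that each $h_j$ converges in $[0,\infty]$. There are four cases.

*Case 1: $h_1\to0$.* Here $u_M=U_{M^{-1}}f$, and we may assume $M^{-1}/h_1\to T\ne0$. Since $v\le h_1^d$, (15) gives $r_n=o(h_1^2)$. By (2) and (15),
$$s_M=f+c_2h_1^2D_Tf+o(h_1^2)\quad\text{locally in }L^1 .$$
Lemma 2(ii) shows that $D_Tf$ is contour-constant. By Proposition 1, $f$ is elliptical.

*Case 2: $h_1$ has a finite positive limit.* Then $M^{-1}\to T\neq0$, and $s_M$ converges locally in $L^1$ to a positive multiple of $U_Tf$. By Lemma 2(i) and Proposition 1, $f$ is elliptical.

*Case 3: $h_1\to\infty$ and $h_d$ stays bounded.* By (9) and (10), we may assume that $u_M$ converges locally uniformly to a positive continuous function $u$. Differentiating the kernel and using (9) gives $|\partial_1u_M|\le C/h_1$. So $u$ is constant along lines parallel to the limiting first axis.

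By Lemma 2(i), $u$ satisfies (11). Given $x$ and $x'$, move $x'$ along such a line until $f(x')<f(x)$. This shows that $u(x)\ge u(x')$, so $u$ is a positive constant. However, for $R\ge1$,
$$\int_{\|x\|\le R}u_M\le\frac Cv\prod_j\min(h_j,R)\le C\max(h_d,1)\,R^{d-1},$$
with $C$ independent of $R$. Letting $n\to\infty$ and then $R\to\infty$ gives a contradiction. This case cannot occur.

*Case 4: $h_d\to\infty$.* Now $M\to0$ and $v=1$ for large $n$, while $M\ne0$ by (14). The empirical distributions are tight, so locally uniformly in $x$,
$$D^2s_M(x)=M\big(D^2K(0)+o(1)\big)M .$$
Along a subsequence, the functions
$$\frac{s_M-s_M(0)}{\|M\|^2+\|\nabla s_M(0)\|}$$
therefore converge locally uniformly to a nonconstant concave polynomial $q$ of degree at most two. This normalization does not change $e_\alpha$.

By Lemma 2(i), $q(x)>q(x')$ implies $f(x)\ge f(x')$. Each set $\{q>q(x')\}$ is thus bounded, so the Hessian of $q$ is negative definite. By continuity, $f$ is a nondecreasing function of $q$. This function is strictly increasing because the contours of $f$ are null. Hence $f$ is elliptical, and (b) is proved.

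*Part (c).* Let $\Sigma$ be the covariance matrix of $X_1$, and put $u(x)=EK(\Sigma^{-1/2}(x-X_1))$. We have $\hat\Sigma-\Sigma=O_P(n^{-1/2})$. Near a nonsingular matrix, $K(Mw)$ is Lipschitz in $M$, uniformly in $w$. Together with (13), this gives
$$\|\hat u-u\|_\infty=O_P(n^{-1/2}). \tag{16}$$
By (12), (16), and the boundedness of $f$ and $\hat u$, we obtain $Q_n=Q+O_P(r_n)$, where
$$Q=E\big[(f(X_1)-f(X_2))(u(X_2)-u(X_1))\big]_+ .$$

If $f$ is elliptical, then $\Sigma$ is a shape matrix for it. The proof of (a) shows that $u$ is an increasing function of $f$, so $Q=0$. Thus $\hat M=\hat\Sigma^{-1/2}$ with probability tending to one, and the proof of (a) applies with (16) in place of (13).

If $f$ is not elliptical, then $Q>0$. Otherwise $u$ would satisfy (11) by continuity, contradicting Proposition 1. Thus $\hat M=n^{1/(d+4)}I$ with probability tending to one. ∎

### 5.5. Proof of Theorem 2

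We use two classical results. A compact connected embedded $C^2$ hypersurface in $\mathbb R^d$ with constant mean curvature is a sphere (Alexandrov 1962). A $C^2$ solution of $\Delta w=Vw$ on a connected open set, with $V$ locally bounded, is identically zero if it vanishes on a nonempty open subset (Aronszajn 1957).

*Classification.* We claim that (iii) holds whenever $\Delta f$ and $\Delta^2f$ are both functions of $f$ on $\mathcal S$. Write $\Delta f=g(f)$. Restricting to lines transversal to the contours shows that $g\in C^2(\Theta)$. Then
$$\Delta^2f=g''(f)\|\nabla f\|^2+g'(f)g(f).$$
If $g''\equiv0$, the first alternative in (iii) holds.

Otherwise, $\|\nabla f\|=\psi(f)$ for some function $\psi$ whenever $f$ lies in a neighborhood of some $t_0\in\Theta$. On these contours,
$$\operatorname{div}\frac{\nabla f}{\|\nabla f\|}=\frac{g(f)}{\psi(f)}-\psi'(f).$$
By Alexandrov's theorem, the components of $\{f=t_0\}$ are spheres. The right side determines their common radius and the side on which $f$ increases. The function $\int_{t_0}^{f}dt/\psi(t)$ has unit gradient, so near each sphere it is the signed distance to that sphere. Thus $f$ is radial there, with the same profile for every sphere.

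Because $\Theta$ contains no critical value, the gradient flow shows that each component of $\mathcal S$ contains exactly one of these spheres. Place its center at the origin. Each function $w=x_i\partial_jf-x_j\partial_if$ solves $\Delta w=g'(f)w$ and vanishes near the sphere. It therefore vanishes on the whole component.

So the component is a spherical shell on which $f$ is radial. The profile solves $F''+(d-1)F'/r=g(F)$, with the same initial data for all components. The profiles agree by uniqueness, which proves the claim.

*Upper bounds.* Choose $[t_1,t_2]\subset\Theta$ as in Lemma 3, and a compact interval $\Theta'\subset\Theta$ containing it in its interior. We show that for small $h$,
$$K_h*f=G_h(f)+O(\beta)\ \text{ on }f^{-1}(\Theta'),\qquad G_h\to\mathrm{id}\ \text{ in }C^1(\Theta'). \tag{17}$$
In case (i), take $G_h=\mathrm{id}$ and $\beta=h^2$. In case (ii), (3) gives (17) with $G_h=\mathrm{id}+c_2h^2g$ and $\beta=h^4$.

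In case (iii), we can take $\beta=0$. For spherical shells, $K_h*f$ is the same radial function on every shell, and $\nabla(K_h*f)\to\nabla f$ uniformly. If instead $\Delta f=af+b$, let $m(r)$ be the mean of $f$ over the sphere of radius $r$ about $x$. For small $r$, it solves
$$m''+\frac{d-1}{r}m'=am+b,\qquad m(0)=f(x),\quad m'(0)=0.$$
The solution is affine in $f(x)$, with coefficients that depend only on $r$. Averaging over $r$ gives (17) with $G_h$ affine.

Extend $G_h^{-1}$ to a function $\Gamma_h$ on $\mathbb R$, with slope one outside $G_h(\Theta')$. For small $h$, it is strictly increasing and 2-Lipschitz. Since $K_h*f\to f$ uniformly, $[\Gamma_h(K_h*f)]=[f]$ outside $f^{-1}(\Theta')$. Therefore
$$\big|[\Gamma_h(\hat f_h)]-[f]\big|\le C\beta+2|\hat f_h-K_h*f|\quad\text{everywhere}.$$
Lemma 3 and (12) give
$$L_J(I/h)=O_P\big(\beta+(nh^d)^{-1/2}\big), \tag{18}$$
and the three upper bounds follow.

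*Lower bounds.* Put $k=1$ in case (i) and $k=2$ in case (ii), so that $\rho_n=n^{-2k/(d+4k)}$. Suppose that the lower bound fails for every $J$ and $h_0$. As in §5.4, we obtain a sample sequence and a subsequence of bandwidths $h\to0$ with $e_\alpha(\hat f_h)=o(\rho_n)$ for almost every level in the range.

Lemma 1(ii) forces $(nh^d)^{-1/2}=o(\rho_n)$, and hence $\rho_n=o(h^{2k})$. By Lemma 1(i), $\hat f_h-K_h*f=o(h^{2k})$ locally in $L^1$.

Apply (3) and Lemma 2(ii) with $\epsilon_n=h^{2k}$. In case (i), taking $G_n=\mathrm{id}$ shows that $\Delta f$ is a function of $f$ on $\mathcal S$, a contradiction. In case (ii), taking $G_n=\mathrm{id}+c_2h^2g$ shows that $\Delta^2f$ is a function of $f$ on $\mathcal S$. The classification then gives (iii), again a contradiction. ∎

### 5.6. Proof of Theorem 3

Place the center of $f_0$ at the origin, and write $\varepsilon=\varepsilon_n$.

*Upper bound.* Fix $[t_1,t_2]$ and $\Theta'$ for $f_0$ as in §5.5. For small $\varepsilon_0$, these intervals serve for every $f\in\mathcal F(\varepsilon)$. The radial derivative of $f$ on $f^{-1}(\Theta')$ is bounded above and away from zero in absolute value. Thus (1), (12), and Lemma 3 hold uniformly in $f$.

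Write $K_h*f_0=G_h(f_0)$. Since $f_0\in C^3$, we have $\nabla(K_h*f_0-f_0)=O(h^2)$ on compact sets. Hence $G_h'=1+O(h^2)$ on a neighborhood of $\Theta'$. With $\psi=f-f_0$, it follows that on $f^{-1}(\Theta')$,
$$K_h*f-G_h(f)=(K_h*\psi-\psi)+\big\{\psi-G_h(f_0+\psi)+G_h(f_0)\big\}=O(\varepsilon h^2).$$
So (17) and (18) hold with $\beta=\varepsilon h^2$ for $h\le h_0$. The stated bandwidth gives the bound $O_P(\rho_n)$.

*Lower bound.* Now $h=(n\varepsilon^2)^{-1/(d+4)}\to0$ and $\rho_n\asymp\varepsilon h^2$. Fix a closed ball in the half-space $\{x_1>0\}$ on which $f_0$ takes values in the interior of $\{t_\alpha:\alpha\in J\}$. Inside it, choose $N\asymp h^{-d}$ disjoint balls $B_j$ of radius $h$, with centers $y_j$. Put
$$\phi_j(x)=\gamma\varepsilon h^2K\Big(\frac{x-y_j}h\Big),\qquad f_\omega(x)=f_0(x)+\sum_{j=1}^N\omega_j\{\phi_j(x)-\phi_j(-x)\},$$
for $\omega\in\{-1,1\}^N$. For small fixed $\gamma$ and large $n$, each $f_\omega$ belongs to $\mathcal F(\varepsilon)$.

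Changing $\omega_j$ exchanges the values of $f_\omega$ on $B_j$ and $-B_j$. Therefore $a(t)=\int_{f_\omega\ge t}f_\omega$ does not depend on $\omega$. For $x\in B_j$ and large $n$, the MV-sets of $f_\omega$ satisfy
$$R_\omega(x):=\int_J1\{x\in A_\alpha\}\,d\alpha=\max J-a(f_\omega(x)).$$
On $B_j$ this function depends only on $\omega_j$. By (1), its two possible versions are at $L^1(B_j)$ distance at least $c\varepsilon h^{d+2}$.

Given an estimator, put $\tilde R(x)=\int_J1\{x\in\tilde A_\alpha\}\,d\alpha$. Let $\tilde\omega_j$ select the version nearer to $\tilde R$ in $L^1(B_j)$. Then
$$\int_J\lambda(\tilde A_\alpha\triangle A_\alpha)\,d\alpha\ge\|\tilde R-R_\omega\|_{L^1}\ge c\,\varepsilon h^{d+2}\,\#\{j:\tilde\omega_j\ne\omega_j\}.$$

If two sign vectors differ in one place, the Kullback–Leibler divergence between their sample distributions is at most $Cn\gamma^2\varepsilon^2h^{d+4}=C\gamma^2$. For small $\gamma$, Pinsker's inequality bounds their total variation distance by $1/2$. Under a uniform prior on $\omega$, each sign is therefore estimated wrongly with probability at least $1/4$. This is Assouad's argument (see Tsybakov 2009).

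For some $\omega$, the expected number of wrong signs is thus at least $N/4$. Since this number is at most $N$, it is at least $N/8$ with probability at least $1/8$. On that event the integrated error is at least $c\varepsilon h^2$. ∎
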